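# A Short Proof of the Variance Bound for Intersections of Linear Counting Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of devices seen by both of two sensors can be estimated from their Linear Counting sketches by inclusion–exclusion. Kamp, Kopp, Mock, Boley and May state that, asymptotically, this estimator is unbiased and has no more variance than the estimator for the union. Their proof sketch linearizes the estimators and computes covariances for all pairs of sketch positions. We give a complete proof that needs neither step. The idea is that, up to a constant and a small error, the intersection estimate is the average of two reflections of the union estimate. We assume a fully random hash map into $m$ positions and count a full sketch as having one zero. For a union of size $\lambda m$, the standard deviation for the intersection then exceeds that for the union by at most $4\lambda e^{\lambda}$. The asymptotic bound follows for every constant loadfactor.

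## 1 Introduction

Flow monitoring asks how many devices were seen first at one location and later at another. Kamp et al. [4] answer this question without storing device addresses. Each sensor keeps a Linear Counting sketch [8], and the flow is estimated by adding the two individual counts and subtracting the count for the union. Their main theoretical result [4, Prop. 3] says that this combination of three noisy estimates has, asymptotically, no more variance than the union estimate alone.

The contribution of this paper is a simpler proof of that result, in the model of independent uniform hash values that their calculation uses. It rests on two observations. First, a new address raises the estimate by almost exactly 1 on average. Hence the estimate for a subset is, up to a constant and a small error, a conditional expectation of the estimate for the union. Second, reflecting a random variable in a conditional expectation preserves its variance, and inclusion–exclusion averages two such reflections. The inequality is thus obtained without evaluating either of its sides, and with an explicit error term for every sketch length.

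Section 2 reviews earlier work, and section 3 fixes the model and the claim. In section 4 we prove the inequality and then, as a separate matter, evaluate the limiting variances. Section 5 discusses the scope of the argument.

## 2 Related Work

Whang et al. [8] derive the mean and variance of Linear Counting from a Taylor expansion of the logarithm. The closest work to ours is that of Kamp et al. [4], whose argument is the only earlier one we know for the intersection bound. They adopt the linear term of this expansion and write covariances of zero counts as double sums over sketch positions. They then insert two formulas that are stated without proof, and pass to the limit by a calculation that is omitted. The inequality and the limiting formulas in this paper are due to [4] and [8]. We use none of their results in our proofs.

Following a sketch one insertion at a time is the idea behind the martingale estimators of E. Cohen [2] and Ting [6]. Pettie et al. [5, Thm. 2] express the variance of such estimators as a sum over insertions, and our section 4.3 follows that pattern. Chen et al. [1] analyze bitmaps with a product martingale, which they trace to Rosenkrantz. Our weight $w$ in section 4.1 is a special case of it, extended to the full sketch. These works concern the count of a single set.

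For intersections with other sketches, see Ting [7] and R. Cohen et al. [3]. The latter also analyze inclusion–exclusion, by computing the covariances involved. That a reflection preserves length is a textbook fact. What we add is its application to the intersection estimator.

## 3 Application Scenario

Two sensors read finite sets $A$ and $B$ of addresses, with union $U=A\cup B$. They share a **hash map** $h$ whose values are independent and uniform on $\{0,\dots,m-1\}$. Although [4] lists only uniformity as an assumption, its proof uses independence when it takes $(1-1/m)^{|A|}$ as the probability that a position is zero. We write $h_X$ for the restriction of $h$ to a set $X$, and call $\lambda=|U|/m$ the **loadfactor** of the union.

The **sketch** of $X$ is the $m$-bit vector with ones exactly at the positions $h(X)$. Let $u_X$ be its number of zeros. The **count estimator** and the **intersection estimator** are

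$$
\hat n_X=m\ln\frac{m}{\max(u_X,1)},\qquad \tilde n=\hat n_A+\hat n_B-\hat n_U .
$$

The maximum matters only for a full sketch. Some convention is needed there, since otherwise $\hat n_U$ is infinite with positive probability whenever $|U|\ge m$. Section 4.4 shows that the limits do not depend on our particular choice.

The **limit** is taken as $m\to\infty$ while $|A|/m$, $|B|/m$ and $|A\cap B|/m$ converge to finite values $\alpha$, $\beta$ and $\gamma$. This includes the regime of [4], where these ratios are constant. There, $\lim\mathbb V$ denotes the term of order $m$ in a variance (see [4, Eq. (2)]), so the claim to be proved is

$$
\lim \frac{\mathbb V(\tilde n)}{m}\;\le\;\lim\frac{\mathbb V(\hat n_U)}{m}. \tag{1}
$$

For a random variable $Z$ we write $\|Z\|=(\mathbb E Z^2)^{1/2}$ and $\operatorname{sd}(Z)=\mathbb V(Z)^{1/2}\le\|Z\|$. Both satisfy the triangle inequality, and conditional expectation does not increase $\|\cdot\|$.

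## 4 Analyzing Linear Counting

### 4.1 From Insertions to Conditional Expectations

We first show that further addresses raise the estimate, on average, by about their number.

**Proposition 1.** *For $X\subseteq Y\subseteq U$,*

$$
\mathbb E[\hat n_Y\mid h_X]=\hat n_X+|Y\setminus X|+\rho_{X,Y},\qquad\text{where}\quad \|\rho_{X,Y}\|\le 4e^{\lambda}\,\frac{|Y\setminus X|}{m}.
$$

*Proof.* Insert the addresses of $Y$ one at a time, starting with those of $X$. Let $u_j$ be the number of zeros after $j$ insertions. Given the first $j$ hash values, the next insertion removes one zero with probability $u_j/m$ and otherwise changes nothing. The expected increase of the estimate is therefore $d(u_j)$, where

$$
d(u)=u\ln\frac{u}{u-1}\quad(u\ge2),\qquad d(0)=d(1)=0 .
$$

Summing these increases gives

$$
\rho_{X,Y}=\sum_{j=|X|}^{|Y|-1}\mathbb E[\,d(u_j)-1\mid h_X].
$$

So it suffices to show that

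$$
\|d(u_j)-1\|\le 4e^{\lambda}/m. \tag{2}
$$

Put $w(u)=1/((u+1)(u+2))$. For $u\ge2$ we have $\frac1u\le\ln\frac{u}{u-1}\le\frac1{u-1}$, and so $(d(u)-1)^2\le (u-1)^{-2}\le 12\,w(u)$. The bound $(d(u)-1)^2\le12\,w(u)$ also holds for $u\le1$, where $w(u)\ge1/6$.

From a state $u\ge1$, the expected value of $w$ after one insertion is

$$
\Big(1-\frac um\Big)w(u)+\frac um\,w(u-1)=\Big(1+\frac2m\Big)w(u).
$$

From $u=0$ the value does not change. Since $u_0=m$, it follows that

$$
\mathbb E\,w(u_j)\le(1+2/m)^j\,w(m)\le e^{2j/m}/m^2. \tag{3}
$$

As $j\le\lambda m$ and $\sqrt{12}<4$, this proves (2). □

### 4.2 Intersection Estimation

The variance bound now follows by a change of sign.

**Proposition 2.** *For every sketch length $m$ and all finite sets $A,B$,*

$$
\operatorname{sd}(\tilde n)\le\operatorname{sd}(\hat n_U)+4\lambda e^{\lambda}
\qquad\text{and}\qquad
\big|\mathbb E[\tilde n]-|A\cap B|\big|\le12\lambda e^{\lambda}.
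$$

*Proof.* For $X\in\{A,B\}$ let $Z_X=\mathbb E[\hat n_U\mid h_X]$. The residual $\hat n_U-Z_X$ is uncorrelated with $Z_X$. Hence $\hat n_U=Z_X+(\hat n_U-Z_X)$ has the same variance as its **reflection**

$$
R_X=Z_X-(\hat n_U-Z_X).
$$

The average of $R_A$ and $R_B$ is $Z_A+Z_B-\hat n_U$. By Proposition 1,

$$
\tilde n=\tfrac12(R_A+R_B)-\rho_{A,U}-\rho_{B,U}-\text{constant}.
$$

Since $|U\setminus A|+|U\setminus B|\le\lambda m$, the triangle inequality gives the first claim.

For the second, Proposition 1 with $X=\emptyset$ shows that each of $\hat n_A$, $\hat n_B$, $\hat n_U$ has bias at most $4\lambda e^\lambda$ in absolute value. Moreover, $|A|+|B|-|U|=|A\cap B|$. □

In the limit $\lambda$ stays bounded. Dividing the first claim by $\sqrt m$ therefore gives (1) with upper limits on both sides, and the comparison of the two estimators is complete.

### 4.3 Limiting Variances

It remains to check that the limits in (1) exist. The same insertion process gives their values. Let $\phi(x)=e^x-1-x$. The leading term below is that of [8] for $X=Y$ and that of [4] in general.

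**Proposition 3.** *For $X,Y\subseteq U$,*

$$
\operatorname{Cov}(\hat n_X,\hat n_Y)=m\,\phi(|X\cap Y|/m)+O(\sqrt m),
$$

*where the implied constant depends only on an upper bound for $\lambda$.*

*Proof.* First let $X=Y$, and insert the addresses of $X$ as above. Write $\hat n_X=M+\sum_{j<|X|}d(u_j)$. By (2), the last sum has standard deviation $O(1)$. The variable $M$ is the sum of the increases of the estimate, each minus its conditional mean. These terms are uncorrelated, so $\mathbb V(M)=\sum_{j<|X|}\mathbb E\,v(u_j)$. Here $v(u)$ is the variance of one increase from state $u$, namely $v(u)=d(u)^2(m/u-1)$ for $u\ge2$ and $v(0)=v(1)=0$.

Uniformly in $0\le u\le m$,

$$
v(u)=\frac m{u+2}-1+O(m\,w(u)).
$$

For $u\ge2$ this follows from $d(u)=1+O(1/u)$, and for $u\le1$ from $w(u)\ge1/6$. We have $\mathbb E u_j=m(1-1/m)^j\le me^{-j/m}$. Jensen's inequality, used twice, and (3) give

$$
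\frac{m}{me^{-j/m}+2}\le\mathbb E\,\frac m{u_j+2}\le m\sqrt{\mathbb E\,w(u_j)}\le e^{j/m}.
$$

Together with (3), this shows that $\mathbb E\,v(u_j)=e^{j/m}-1+O(1/m)$. Summing over $j$ yields $\mathbb V(M)=m\,\phi(|X|/m)+O(1)$. In particular $\operatorname{sd}(M)=O(\sqrt m)$, so $\mathbb V(\hat n_X)=\mathbb V(M)+O(\sqrt m)$.

In general, let $J=X\cap Y$. Given $h_J$, the estimates $\hat n_X$ and $\hat n_Y$ are independent. Their covariance thus equals that of their conditional expectations, which by Proposition 1 is

$$
\operatorname{Cov}(\hat n_J+\rho_{J,X},\ \hat n_J+\rho_{J,Y})=\mathbb V(\hat n_J)+O(\sqrt m).
$$

The last step uses Cauchy–Schwarz and $\operatorname{sd}(\hat n_J)=O(\sqrt m)$. The first case, applied to $J$, finishes the proof. □

We can now state the result of Kamp et al. in full.

**Corollary 4** (cf. [4, Props. 2 and 3]). *In the model and limit of section 3, both limits in (1) exist and (1) holds. If $|A\cap B|\to\infty$, then also $\mathbb E[\tilde n]/|A\cap B|\to1$.*

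*Proof.* By Proposition 3 and bilinearity,

$$
\lim\frac{\mathbb V(\hat n_U)}m=\phi(\alpha+\beta-\gamma),\qquad
\lim\frac{\mathbb V(\tilde n)}m=\phi(\alpha+\beta-\gamma)+2\phi(\gamma)-\phi(\alpha)-\phi(\beta).
$$

Both remaining claims follow from Proposition 2. □

### 4.4 Full Sketches

The calculation leading to (3) applies equally to $w_k(u)=1/((u+1)\cdots(u+k))$, with $1+k/m$ in place of $1+2/m$. It gives

$$
\mathbb P(u_U=0)\le k!\;\mathbb E\,w_k(u_U)\le k!\,e^{k\lambda}/m^k\qquad\text{for every }k\ge1 .
$$

For bounded $\lambda$, the probability that any of the three sketches is full is thus smaller than every fixed power of $1/m$ once $m$ is large. We may therefore assign to a full sketch any value that is polynomially bounded in $m$, or condition on the union sketch not being full. Either choice changes the means and variances by $o(1)$, and Corollary 4 remains valid.

## 5 Discussion

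The variance bound holds because the estimate for each sensor is nearly a conditional expectation of the estimate for the union. Proposition 1 contains everything the inequality needs to know about Linear Counting, including the effects of the logarithm and of full sketches. It uses independent hash values, and we make no claim for hash families with limited independence.

The restriction to two sets, which is also made in [4, Prop. 3], cannot be dropped. Take three disjoint sets of $m$ addresses each, and let $A,B,C$ be their pairwise unions. With $U=A\cup B\cup C$, the inclusion–exclusion estimator for $|A\cap B\cap C|$ is $\hat n_A+\hat n_B+\hat n_C-2\hat n_U$. By Proposition 3, its variance divided by $m$ tends to $4\phi(3)-9\phi(2)+6\phi(1)\approx29.2$, whereas the value for the union is $\phi(3)\approx16.1$. This agrees with the loss of accuracy on longer paths that is reported in [4].
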